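# How Far Beyond Pairwise? Minimax Limits for Higher-Order Indirect Causal Excursion Effects with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Shi, Wu and Dempsey (2022) estimate a pairwise indirect effect in clustered micro-randomized trials, and expect little power for effects that involve more peers. We give matching upper and lower bounds for three extensions of their estimand to $k$ peers. We consider fully marginal proximal effects in $M$ independent clusters of size $G$, with a fixed number of decision points, Bernoulli($p$) randomization, and risks in a fixed compact subinterval of $(0,1)$. Interference and within-cluster dependence are otherwise unrestricted. Minimax mean squared error is measured relative to the square of the largest possible effect.

For the log relative risk of treating $k$ peers jointly, the relative error has the pairwise order $1/M$ while $k=O(\sqrt G)$. For the additive $k$-way interaction, it has order $\sqrt{\min\{k,\log(eM)\}}/M$ while $k/G$ stays below $4p(1-p)$ by a fixed margin. Past each of these limits we find a sharp exponential threshold for $M$. When $1\ll k\ll G$, the exact minimax constant for the additive interaction follows an arcsine law. For the $k$-way interaction on the log relative risk scale, with $k$ at most a small multiple of $\sqrt G$, the relative error has order $\min(1,k^2/M)$.

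## 1. Introduction

A micro-randomized trial (MRT) randomizes each participant at many decision points. Its usual targets are causal excursion effects, which compare two brief departures from the trial protocol (Boruvka et al., 2018; Qian et al., 2021). When participants work or live together, a prompt sent to one person may change the outcome of another.

For binary outcomes, Shi, Wu and Dempsey (2022), henceforth SWD, measure this interference by the log relative risk of treating one randomly chosen peer. They prove that their cluster-based estimator, C-EMEE, is asymptotically normal as the number of clusters grows.

### 1.1 Motivating Example

SWD analyze the Intern Health Study, in which medical interns received a daily notification with probability $3/8$. They estimate the pairwise indirect effect on survey completion as $-0.003$, with standard error $0.010$.

This estimate does not rule out substantial interference. Notifying a few colleagues might encourage an intern to respond, while notifying many might discourage it. The pairwise effect could then vanish although effects involving several peers do not.

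SWD mention such extensions in their Remark 6 and set them aside, partly because they expect low power. The concern is natural, since a given pattern of $k$ treatments has probability exponentially small in $k$. On the other hand, a cluster contains many sets of $k$ peers. We ask how these two facts balance for the best possible procedure.

### 1.2 Main Contribution

Write $q=1-p$. Under the conditions in the summary, our results are as follows.

| Effect of $k$ peers | Range of $k$ | Order of relative minimax risk |
|---|---|---|
| Joint log relative risk | $k=O(\sqrt G)$ | $1/M$ |
| Additive interaction | $k\le(4pq-\delta)(G-1)$, $\delta>0$ fixed | $\sqrt{\min\{k,\log(eM)\}}/M$ |
| Log relative risk interaction | $k\le c\sqrt G$, $c$ small | $\min(1,k^2/M)$ |

In the first two ranges, a number of clusters that depends on neither $k$ nor $G$ suffices to detect any fixed fraction of the largest possible effect. For joint effects with $k\gg\sqrt G$, and additive interactions with $\lim k/G>4pq$, we find the exact exponent of the number of clusters required. The critical fraction $4pq$ is $15/16$ for the Intern Health Study design and $0.64$ for the design in SWD's simulations.

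We also determine exactly how far unbiased weighting can be improved. For additive interactions with $1\ll k\ll G$, the minimax risk divided by the worst-case variance of the unbiased weighting estimator is
$$
\frac2\pi\arcsin\sqrt{\min\Big(1,\frac{\log M}{2k}\Big)}+o(1).
$$

Section 2 gives the setting and reviews earlier work. Section 3 defines the effects, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Supporting Information.

## 2. Preliminaries

### 2.1 Clustered Micro-Randomized Trials

We observe $M$ independent and identically distributed clusters, each with $G=n+1$ members and $T$ decision points. Put $N=MT$. At time $t$, the treatments $A_{t,1},\dots,A_{t,G}$ are independent Bernoulli($p$) variables, independent of the past and of the potential outcomes. Member $j$ then has a proximal outcome $Y_{t,j}\in\{0,1\}$. It equals that member's potential outcome under the treatment history of the whole cluster.

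Let $S_t=\sum_jA_{t,j}$, and let $\bar Y_t$ be the mean outcome among the untreated, or zero if there are none. Write $b_{n,x}$ for the Binomial$(n,x)$ mass function, and put $b=b_{n,p}$. For $0\le s\le n$,
$$
d(s):=\Pr(S_t=s)=\frac{Gq}{G-s}\,b(s)\ge q\,b(s).
$$
Finally, $D(x\|y)=x\log(x/y)+(1-x)\log\{(1-x)/(1-y)\}$ and $D(x)=D(x\|p)$.

### 2.2 Existing Estimands and Lower Bounds

The pairwise excursion effect was introduced for continuous outcomes in a companion paper (Shi, Wu and Dempsey, 2023). Hu, Li and Wager (2022) identify the average indirect effect with a derivative in the treatment probability. Park and Kang (2022) give efficiency theory under partial interference. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) obtain design-based minimax bounds for exposure contrasts on networks. In Xu and Forastiere (2026), "higher order" refers to network distance. We know of no minimax analysis of the effects below as their order grows.

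Our upper bounds for linear effects discard rare treatment counts. This is the idea of the switch estimator of Wang, Agarwal and Dudík (2017). Ma et al. (2022) show that it is minimax up to constants for off-policy evaluation in bandits, and Lemmas 2 and 3 adapt that reasoning to signed, clustered contrasts. The thresholds for $M$ follow the principle of Chatterjee and Diaconis (2018) that importance sampling needs a sample size exponential in a Kullback–Leibler divergence.

Theorem 1 is a fairly direct application of these ideas. The main contributions are Theorems 2–4, which also draw on three classical sources:

- Krawtchouk asymptotics and the arcsine limit of three-term recurrences (Ismail and Simeonov, 1998; Kuijlaars and Van Assche, 1999);
- the overlap formula for spin coherent states (Radcliffe, 1971), of which identity (4) is a version;
- the principle that high derivatives of a logarithm are governed by the nearest complex zeros (Berry, 2005; Flindt and Garrahan, 2013).

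We prove the versions of these facts that we need.

## 3. Higher-Order Indirect Causal Excursion Effects

### 3.1 Joint effects and interactions

Fix $1\le k\le n$, and draw distinct members $J,J_1,\dots,J_k$ uniformly at random. Consider the excursion at time $t$ that treats $J_1,\dots,J_r$ and leaves $J,J_{r+1},\dots,J_k$ untreated. All other treatments follow the protocol. Let $\mu_{k,r}$ be the mean potential outcome of $J$ under this excursion, averaged over $t$. Define
$$
\beta_k=\log\frac{\mu_{k,k}}{\mu_{k,0}},\qquad
\theta_k=\sum_{r=0}^k(-1)^{k-r}\binom kr\mu_{k,r},\qquad
\gamma_k=\sum_{r=0}^k(-1)^{k-r}\binom kr\log\mu_{k,r}.
$$
These are the joint effect, the additive interaction and the log relative risk interaction. When SWD's fully marginal proximal pairwise effect is constant over time, as in their case study model, it equals $\beta_1=\gamma_1$.

### 3.2 Identification

Define the risk curve $f(s)=T^{-1}\sum_t\mathbb E(\bar Y_t\mid S_t=s)$ for $0\le s\le n$.

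**Lemma 1.** *We have $\mu_{k,r}=\sum_s\sigma_r(s)f(s)$, where $\sigma_r(s)=b_{n-k,p}(s-r)$.*

Each effect is therefore a functional of $f$, even when interference depends on which peers are treated. The lemma also shows that $\theta_k\,n!/(n-k)!$ is the $k$th derivative of $x\mapsto\sum_sf(s)b_{n,x}(s)$ at $x=p$.

**Assumption 1.** For known constants $0<\ell<u<1$, the curve $f$ belongs to $\mathcal F=[\ell,u]^{n+1}$.

For an effect $\psi$, define
$$
R(\psi)=\inf_{\hat\psi}\sup\mathbb E(\hat\psi-\psi)^2,\qquad B(\psi)=\sup|\psi|.
$$
The suprema range over all laws that satisfy Section 2.1 and Assumption 1. The relative minimax risk is $R/B^2$. It does not depend on how the effect is scaled, and the estimator $\hat\psi=0$ shows that it is at most one.

Throughout, $p\in(0,1)$, $T$, $\ell$ and $u$ are fixed. The constants $c,C$ and those implicit in $\asymp$ depend only on these quantities, and on $K$ or $\delta$ where these appear.

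## 4. Estimation

### 4.1 Weighting Estimators

Consider a linear functional $\psi=\sum_s\sigma(s)f(s)$. Let $f_0$ be the point of $[\ell,u]$ nearest to $1/2$, and put $v=f_0(1-f_0)$. For $E\subseteq\{0,\dots,n\}$, define
$$
\hat\psi_E=f_0\sum_s\sigma(s)+\mathbb P_M\Big[\frac1T\sum_{t=1}^T\mathbf 1\{S_t\in E\}\frac{\sigma(S_t)}{d(S_t)}(\bar Y_t-f_0)\Big],
$$
where $\mathbb P_M$ averages over clusters. Write
$$
V(E)=\sum_{s\in E}\frac{\sigma(s)^2}{d(s)},\qquad |\sigma|(E)=\sum_{s\in E}|\sigma(s)|.
$$

When $E$ contains every count, the estimator is unbiased. For $\sigma=\sigma_r$ it then averages inverse probability weighted residuals over all $(k+1)$-tuples, as the C-EMEE estimating function does over pairs.

**Lemma 2.** *Under Assumption 1,*
$$
\{\mathbb E(\hat\psi_E-\psi)^2\}^{1/2}\le\sqrt{vV(E)/N}+\|\sigma\|_1/\sqrt M+|\sigma|(E^c).
$$

### 4.2 Joint Effects

**Theorem 1.** *Suppose Assumption 1 holds, and fix $K,\delta>0$.*

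*(a) For all $M$ and all $1\le k\le\min(n,K\sqrt n)$,*
$$
B(\beta_k)\asymp k/\sqrt n,\qquad R(\beta_k)\asymp B(\beta_k)^2/M.
$$

*(b) Let $k/\sqrt n\to\infty$, and put $\Lambda=n\max\{D(p+qk/n),D(p-pk/n)\}$. Then $B(\beta_k)\to\log(u/\ell)$. If $\log M\ge(1+\delta)\Lambda$, then $R/B^2\to0$. If $\log M\le(1-\delta)\Lambda$, then $\liminf R/B^2\ge1/4$.*

In particular, the minimax risk of SWD's pairwise effect has order $1/(MG)$. When $1\ll\log M\ll G$, consistent estimation of joint effects stops at $k\sim\{2\min(p/q,q/p)\,G\log M\}^{1/2}$.

### 4.3 Additive Interactions

Put $W=(pq)^{-k}\binom nk^{-1}$.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\delta>0$.*

*(a) For all $M$ and all $1\le k\le(4pq-\delta)n$,*
$$
B(\theta_k)^2\asymp\frac W{\sqrt k},\qquad
R(\theta_k)\asymp B(\theta_k)^2\,\frac{\sqrt{\min\{k,\log(eM)\}}}M .
$$

*(b) Let $p\ne1/2$, $n\to\infty$ and $k/n\to\kappa_0\in(4pq,1]$. Put*
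$$
x_*=p+\frac{\kappa_0-4pq}{2(q-p)} .
$$
*If $\log M\ge(1+\delta)nD(x_*)$, then $R/B^2\to0$. If $\log M\le(1-\delta)nD(x_*)$, then $R/B^2\to1$, so reporting zero is asymptotically minimax.*

Below the critical order, $\theta_k$ depends mainly on the risk at typical treatment counts. Above it, $\theta_k$ depends mainly on counts near $nx_*$, which the trial almost never produces.

The next result gives the exact constant.

**Theorem 3 (arcsine law).** *Suppose Assumption 1 holds. Let $k\to\infty$, $k/n\to0$ and $(\log M)/(2k)\to a\in[0,\infty]$. Then*
$$
\frac{R(\theta_k)}{vW/N}\longrightarrow\frac2\pi\arcsin\sqrt{\min(a,1)}.
$$
*The unbiased weighting estimator has worst-case variance $\{1+o(1)\}vW/N$.*

**Remark 1.** Asymptotics in $M$ alone, as in SWD, correspond to $a=\infty$, where weighting is optimal. That conclusion applies only once $\log M$ reaches about $2k$. With $M\approx e^k$ clusters, the minimax risk is asymptotically half the worst-case weighting variance.

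### 4.4 Log Relative Risk Interactions

Let $\eta=(u-\ell)/(u+\ell)$, and let $Z$ be standard normal. We show in Section 6.5 that the equation
$$
\eta\,e^{\rho^2/2}\,\mathbb E|\cos(\rho Z)|=1
$$
has a unique positive solution $\rho$.

**Theorem 4.** *Suppose Assumption 1 holds. There is $c>0$ such that, for all $M$ and all $1\le k\le c\sqrt n$,*
$$
R(\gamma_k)\asymp B(\gamma_k)^2\min(1,k^2/M).
$$
*If $k\to\infty$ and $k/\sqrt n\to0$, then $B(\gamma_k)^{1/k}\sim k/(e\rho\sqrt{npq})$.*

The number $\rho$ is the smallest possible modulus of a complex zero of the Gaussian-smoothed risk curve. Moving that zero by order $1/k$ can change the sign of $\gamma_k$, which explains the factor $k^2$.

**Remark 2 (power).** Consider testing $\psi=0$ against $|\psi|\ge\epsilon B$. Rejecting when a minimax estimate exceeds $\epsilon B/2$ in absolute value gives error probabilities at most $4R/(\epsilon B)^2$. In the ranges of Theorems 1(a), 2(a) and 4, respectively, it therefore suffices to have $M$ of order
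$$
\epsilon^{-2},\qquad \epsilon^{-2}\sqrt{\log(e/\epsilon)},\qquad k^2\epsilon^{-2}.
$$

The last order is also necessary for small $\epsilon$, because the lower bound in Theorem 4 compares two curves of which one has $\gamma_k=0$. Below the thresholds in Theorems 1(b) and 2(b), the proofs give a law with $|\psi|=\{1-o(1)\}B$ that is asymptotically indistinguishable from a law with no interference. In those regimes, SWD's concern about power applies to every test.

## 5. Discussion

The number of clusters needed to go beyond pairwise effects depends strongly on the contrast. Joint effects meet a barrier at order $\sqrt G$. Additive interactions remain accessible almost up to order $4p(1-p)G$. Log relative risk interactions need order $k^2$ clusters in the range that we cover.

These are worst-case statements, and each effect is measured against its own range. Large high-order interactions need not be scientifically plausible, so the results do not contest SWD's view that such effects may be less relevant in their application. The lower bounds use a shock shared within the cluster. Assuming that outcomes are independent given the treatments defines a smaller model, in which the rates may be faster.

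We have not treated lagged or moderated effects, the critical window around $k=4pqn$, or $\gamma_k$ for $k$ beyond a small multiple of $\sqrt n$.

## References

Berry, M. V. (2005). Universal oscillations of high derivatives. *Proc. R. Soc. A* 461.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *J. Amer. Statist. Assoc.* 113.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Flindt, C. and Garrahan, J. P. (2013). Trajectory phase transitions, Lee–Yang zeros, and high-order cumulants in full counting statistics. *Phys. Rev. Lett.* 110.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika* 109.

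Ismail, M. E. H. and Simeonov, P. (1998). Strong asymptotics for Krawtchouk polynomials. *J. Comput. Appl. Math.* 100.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kuijlaars, A. B. J. and Van Assche, W. (1999). The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* 99.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory* 68.

MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika* 109.

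Qian, T., Yoo, H., Klasnja, P., Almirall, D. and Murphy, S. A. (2021). Estimating time-varying causal excursion effects in mobile health with binary outcomes. *Biometrika* 108.

Radcliffe, J. M. (1971). Some properties of coherent spin states. *J. Phys. A* 4.

Shi, J., Wu, Z. and Dempsey, W. (2022). Estimating time-varying direct and indirect causal excursion effects with longitudinal binary outcomes. arXiv:2212.01472.

Shi, J., Wu, Z. and Dempsey, W. (2023). Assessing time-varying causal effect moderation in the presence of cluster-level treatment effect heterogeneity and interference. *Biometrika* 110.

Wang, Y.-X., Agarwal, A. and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

Xu, Q. and Forastiere, L. (2026). Higher-order spillover effects under partial interference. arXiv:2607.12855.

## 6. Supporting Information

### 6.1 Technical Details

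Write $\bar f=(\ell+u)/2$. For $0<s<n$ we use the Stirling bounds (MacWilliams and Sloane, 1977, Chapter 10)
$$
\{8s(1-s/n)\}^{-1/2}\le b_{n,x}(s)\,e^{nD(s/n\|x)}\le\{2\pi s(1-s/n)\}^{-1/2}. \tag{1}
$$
In particular, the middle expression is at least $(2n)^{-1/2}$ for every $0\le s\le n$. We also use the standard inequalities
$$
\max\{2(x-y)^2,(\sqrt x-\sqrt y)^2\}\le D(x\|y)\le\frac{(x-y)^2}{y(1-y)}.
$$

**Proof of Lemma 1.** By randomization and consistency, the excursion mean at time $t$ is the mean of $Y_{t,J}$ given that the random indices show the prescribed treatment pattern. Given the data, the probability of this pattern depends only on $S_t$. Given also the pattern, $J$ is uniform among the untreated. Thus the conditional mean given the pattern and $S_t=s$ is $\mathbb E(\bar Y_t\mid S_t=s)$. Finally, given the pattern, $S_t-r$ is Binomial$(n-k,p)$. ∎

**Proof of Lemma 2.** The absolute bias is at most $|\sigma|(E^c)$. Let $X_t$ be the summand at time $t$ in one cluster. Since $S_t$ is independent of the past, $|\mathbb E(X_t\mid\text{past})|\le\|\sigma\|_1$.

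The differences $X_t-\mathbb E(X_t\mid\text{past})$ are orthogonal. Using $\bar Y_t^2\le\bar Y_t$ and the definition of $f_0$,
$$
\frac1T\sum_t\mathbb EX_t^2\le\sum_{s\in E}\frac{\sigma(s)^2}{d(s)}\big[v+\{f(s)-f_0\}(1-2f_0)\big]\le vV(E).
$$
Hence $T^{-1}\sum_tX_t$ has standard deviation at most $\sqrt{vV(E)/T}+\|\sigma\|_1$. Averaging over independent clusters completes the proof. ∎

For the lower bounds, let $P_f$ be the law generated by the potential outcomes
$$
Y_{t,j}(\bar a_t)=\mathbf 1\Big\{U_t\le f\Big(\sum_ia_{t,i}\Big)\Big\}.
$$
Here the $U_t$ are independent uniform variables across times and clusters, and $f(G)=\ell$. The risk curve of $P_f$ is $f$.

**Lemma 3.** *(i) For $f,f'\in\mathcal F$ and any effect $\psi$,*
$$
R(\psi)\ge\tfrac14\{\psi(f)-\psi(f')\}^2\{1-\mathrm{TV}(P_f,P_{f'})\}.
$$
*The total variation distance is at most $1-c$ if $\max|f-f'|\le N^{-1/2}$. It is at most $Nd(E)$ if $f=f'$ outside $E$.*

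*(ii) Let $\psi=\sum_s\sigma(s)f(s)$ and $L=\max_{s\in E}|\sigma(s)/d(s)|>0$. If $L^2\le CNV(E)$, then $R(\psi)\ge cV(E)/N$. If $L^2=o\{NV(E)\}$, then $R(\psi)\ge\{v-o(1)\}V(E)/N$.*

*Proof.* The display is Le Cam's two-point bound. The Kullback–Leibler divergence between the two laws is at most $N\max|f-f'|^2/\{\ell(1-u)\}$, and $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$. The last assertion of (i) follows by using the same treatments and uniforms under both laws.

For (ii), fix $0<\epsilon\le(u-\ell)/2$. Choose an interval $[f_\epsilon-\epsilon,f_\epsilon+\epsilon]\subseteq[\ell,u]$ that contains $f_0$, and consider the curves
$$
f_\epsilon+t\,\mathbf 1_E\,\sigma/d,\qquad |t|\le\epsilon/L.
$$
Along this path $\psi$ has slope $V(E)$. The Fisher information is at most $NV(E)/v_\epsilon$, where $v_\epsilon=\max\{v-2\epsilon,\ell(1-u)\}$. The cosine-squared prior on the interval has information $\pi^2L^2/\epsilon^2$. The van Trees inequality (Gill and Levit, 1995) gives
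$$
R(\psi)\ge\frac{V(E)^2}{NV(E)/v_\epsilon+\pi^2L^2/\epsilon^2}.
$$
Both claims follow, the second by letting $\epsilon\downarrow0$ after taking the limit. ∎

### 6.2 Proof of Theorem 1

**Part (a).** Let $A_1,\dots,A_n$ be independent Bernoulli($p$) variables with sum $S$. The ratio $\sigma_k(S)/b(S)$ is the average of $\prod_{i\in I}(A_i/p)$ over all $k$-subsets $I$. For independent uniform $k$-subsets $I$ and $I'$,
$$
\sum_s\frac{\sigma_k(s)^2}{b(s)}=\mathbb E\Big(1+\frac qp\Big)^{|I\cap I'|}\le\sum_{j=0}^k\binom kj\Big(\frac{qk}{pn}\Big)^j\le e^{qk^2/(pn)}.
$$
The same bound holds for $\sigma_0$ with $p$ and $q$ exchanged. Subtracting one gives $\sum(\sigma_r-b)^2/b\le Ck^2/n$ for $r\in\{0,k\}$. Therefore $\sum(\sigma_k-\sigma_0)^2/b\le Ck^2/n$ and $\|\sigma_k-\sigma_0\|_1\le Ck/\sqrt n$. This bounds $B$ from above.

Apply Lemma 2 with $E$ containing every count. It estimates $\mu_{k,k}-\mu_{k,0}$ with mean squared error at most $Ck^2/(nM)$, and $\mu_{k,0}$ with mean squared error at most $C/M$. Clip the latter estimate to $[\ell,u]$ and substitute both into
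$$
e^{\beta_k}=1+(\mu_{k,k}-\mu_{k,0})/\mu_{k,0}.
$$
Clip the result to $[\ell/u,u/\ell]$ and take its logarithm. Since $|\mu_{k,k}-\mu_{k,0}|\le Ck/\sqrt n$, the risk is at most $Ck^2/(nM)$.

By Chebyshev's inequality, $b_{n-k,p}$ puts mass at least $3/4$ on at most $3\sqrt n$ consecutive integers. Some block $\{s_0-k,\dots,s_0-1\}$ therefore has mass at least $ck/\sqrt n$. The curve $\ell+t\mathbf 1\{s\ge s_0\}$ has $\beta_k\ge ctk/\sqrt n$. Taking $t=u-\ell$ bounds $B$ from below. Comparing $t=0$ with $t=(u-\ell)/\sqrt N$ in Lemma 3(i) bounds $R$ from below.

**Part (b).** Choose $y$ with $\sqrt n\ll y\ll k$. For $r\in\{0,k\}$, put
$$
E_r=\{s:|s-r-p(n-k)|\le y\},\qquad \Lambda_r=nD\Big(\frac{r+p(n-k)}n\Big).
$$
The two sets are eventually disjoint, $\sigma_r(E_r)\to1$, and $\Lambda_r\ge ck^2/n\to\infty$. The function $D(x)/(x-p)^2$ extends to a positive continuous function on $[0,1]$. Hence both $nD(s/n)$ and $GD(s/G)$ equal $\{1+o(1)\}\Lambda_r$, uniformly on $E_r$.

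By (1) and the bound $\max\sigma_r\le C(n-k+1)^{-1/2}$, the functional $\mu_{k,r}$ has
$$
V(E_r)\le\max_{E_r}\frac{\sigma_r}d\le C\sqrt{\frac n{n-k+1}}\;e^{\{1+o(1)\}\Lambda_r}=e^{\{1+o(1)\}\Lambda_r}.
$$
If $\log M\ge(1+\delta)\Lambda$, Lemma 2 estimates both means with vanishing risk. Clipping and taking logarithms gives $R\to0$.

If $\Lambda=\Lambda_k$, compare the constant curve $\ell$ with $\ell+(u-\ell)\mathbf 1\{s\ge\min E_k\}$. Otherwise compare $u$ with $u-(u-\ell)\mathbf 1\{s\le\max E_0\}$. The effects are $0$ and $\log(u/\ell)-o(1)$, which identifies the limit of $B$. By Chernoff's bound, the two curves differ on a set of $d$-probability at most $e^{-\{1-o(1)\}\Lambda}$. Lemma 3(i) completes the proof. ∎

### 6.3 Proof of Theorem 2

From now on, $\sigma$ is the signed measure that represents $\theta_k$. Its generating function is
$$
\Sigma(z)=\sum_s\sigma(s)z^s=(z-1)^k(q+pz)^{n-k}. \tag{2}
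$$
Since $\sum_s\sigma(s)=0$, we have $B(\theta_k)=(u-\ell)\|\sigma\|_1/2$.

The Krawtchouk polynomials
$$
h_j(S)=\Big\{\binom nj(pq)^j\Big\}^{-1/2}\sum_{|I|=j}\prod_{i\in I}(A_i-p),\qquad 0\le j\le n,
$$
are orthonormal under $b$. The identity $(A_i-p)^2=pq+(q-p)(A_i-p)$ gives
$$
(s-np)h_j=\nu_{j+1}h_{j+1}+(q-p)jh_j+\nu_jh_{j-1},\qquad \nu_j=\sqrt{pq\,j(n-j+1)}. \tag{3}
$$
Because $\theta_k=\mathbb E[f(S)\prod_{i\le k}\{(A_i-p)/(pq)\}]$, symmetry gives $\sigma=\sqrt W\,h_kb$. Put $\phi=h_k\sqrt b$, so that $\sum_s\phi(s)^2=1$.

For $x\in(0,1)$ and real $\alpha$, substitute $z=e^{i\alpha}\sqrt{qx/\{p(1-x)\}}$ in (2). This yields
$$
\Big|\sum_s\phi(s)\sqrt{b_{n,x}(s)}\,e^{is\alpha}\Big|^2=\frac1W\Big(\frac{1-x}q\Big)^n|\Sigma(z)|^2=b_{n,y}(k), \tag{4}
$$
where
$$
y=y_0+w\sin^2(\alpha/2),\qquad y_0=\big\{\sqrt{qx}-\sqrt{p(1-x)}\big\}^2,\qquad w=4\sqrt{pq\,x(1-x)}.
$$
Indeed, $p(1-x)|z-1|^2=y$ and $(1-x)|q+pz|^2/q=1-y$.

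**Lemma 4.** *Let $1\le k\le(4pq-\delta)n$. There is a constant $c_1\in(0,\min(p,q)/2]$ for which the following hold.*

*(i) If $|s-np|\le c_1\sqrt{nk}$, then $\phi(s)^2\le C/\sqrt{nk}$.*

*(ii) If $|s/n-p|\le\min(p,q)/2$, then $\phi(s)^2\le C\sqrt{k/n}$.*

*(iii) If $|nx-np|\le c_1\sqrt{nk}/2$, then for every $L\ge0$,*
$$
\sum_s|\phi(s)|\sqrt{b_{n,x}(s)}\ge ck^{-1/4},\qquad
\sum_{|s-nx|\ge L\sqrt n}|\phi(s)|\sqrt{b_{n,x}(s)}\le Ck^{-1/4}e^{-L^2/2}.
$$

*Proof.* Put $\kappa=k/n$. We have $y_0\le(x-p)^2/\min(p,q)$, and $w=4pq$ at $x=p$. So we can choose $c_1$ such that $|x-p|\le c_1\sqrt\kappa$ implies $y_0\le\kappa/2$ and $\kappa+\delta/2\le w\le1$. For such $x$ there is $\alpha_0\in(0,\pi)$ at which $y=\kappa$. It satisfies
$$
y_0\le w\sin^2(\alpha_0/2),\qquad \sin^2(\alpha_0/2)\le1-\delta/2. \tag{5}
$$
Evaluating (4) at $\alpha_0$ and using (1) proves the first inequality in (iii).

Next take $x=s/n$ and apply Fourier inversion to the sum in (4). By (1), $b_{n,x}(s)\ge(2n)^{-1/2}$ and $b_{n,y}(k)\le Ck^{-1/2}e^{-n(\sqrt y-\sqrt\kappa)^2}$. Thus
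$$
|\phi(s)|\le C\kappa^{-1/4}\int_0^\pi e^{-n(\sqrt y-\sqrt\kappa)^2/2}\,d\alpha .
$$
In case (ii), $\sqrt y\ge c\alpha$. The integral is then at most $C(\sqrt\kappa+n^{-1/2})\le C\sqrt\kappa$, which proves (ii).

In case (i), the first part of (5) gives $\sqrt y+\sqrt\kappa\le C\{\sin(\alpha/2)+\sin(\alpha_0/2)\}$. Hence
$$
|\sqrt y-\sqrt\kappa|=\frac{w\,|\sin^2(\alpha/2)-\sin^2(\alpha_0/2)|}{\sqrt y+\sqrt\kappa}\ge c\,|\sin(\alpha/2)-\sin(\alpha_0/2)|\ge c|\alpha-\alpha_0|.
$$
The last step uses the second part of (5), which keeps $\alpha_0$ away from $\pi$. The integral is therefore at most $C/\sqrt n$, which proves (i).

For the tail bound in (iii), first consider terms with $|s-np|\le c_1\sqrt{nk}$. By (i) and (1), each is at most $Ck^{-1/4}n^{-1/2}e^{-(s-nx)^2/n}$, so their sum has the required size. The other terms have $|s-nx|\ge\sqrt n\max(L,c_1\sqrt k/2)$. By the Cauchy–Schwarz and Hoeffding inequalities, their sum is at most
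$$
\sqrt2\,e^{-L^2/2-c_1^2k/8}\le Ck^{-1/4}e^{-L^2/2}.\qquad∎
$$

**Part (a), upper bound.** Lemma 4(iii) with $x=p$ and $L=0$ gives $\|\sigma\|_1^2\asymp W/\sqrt k$. This is the claim about $B$.

Put $m=\min\{k,\log(eM)\}$ and $E=\{s:|s-np|<\sqrt{n\log(eM)}\}$. Lemma 4(iii) gives $|\sigma|(E^c)\le CB/\sqrt M$. Also,
$$
V(E)\le\frac Wq\sum_{s\in E}\phi(s)^2\le CW\sqrt{m/k}.
$$
Here we use Lemma 4(i) if $\log(eM)\le c_1^2k$, and $\sum\phi^2=1$ otherwise. Lemma 2 now gives $R\le CB^2\sqrt m/M$.

**Part (a), lower bound.** Compare $\bar f$ with $\bar f+(u-\ell)\operatorname{sign}(\sigma)/(2\sqrt N)$ in Lemma 3(i). This gives $R\ge cB^2/M$, so we may assume that $m$ exceeds a large constant.

By both parts of Lemma 4(iii) and Cauchy–Schwarz, there is a constant $L_0$ such that
$$
\sum_{|s-nx|<L_0\sqrt n}\phi(s)^2\ge c/\sqrt k\qquad\text{whenever }|nx-np|\le c_1\sqrt{nk}/2 .
$$
Take $c_2=\min(c_1/2,\sqrt{pq})$ and $E=\{s:|s-np|\le c_2\sqrt{nm}\}$. This set contains at least $c\sqrt m$ disjoint windows of the displayed form, and $d\le2b$ on it. Hence $V(E)\ge cW\sqrt{m/k}$.

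On $E$ we have $nD(s/n)\le m\le\log(eM)$. Lemma 4(i) and (1) give
$$
(\sigma/d)^2\le CW\phi^2/b\le CWM/\sqrt k\le CNV(E).
$$
Lemma 3(ii) yields $R\ge cB^2\sqrt m/M$.

**Part (b).** At $x=p$, the largest value of $y$ in (4) is $4pq<\kappa_0$. For $x$ near $p$ and large $n$, we thus have $y<k/n$ at every angle. On that range $b_{n,y}(k)$ increases with $y$. Consequently, for all $\tau$ in a fixed neighborhood of zero, the maximum of $|\Sigma|$ on the circle $|z|=e^\tau$ is attained at $-e^\tau$.

Cauchy's estimate and the inequality $\|\sigma\|_1\ge|\Sigma(-1)|$ give
$$
\frac{|\sigma(s)|}{\|\sigma\|_1}\le e^{-\tau s}\frac{|\Sigma(-e^\tau)|}{|\Sigma(-1)|}\le\exp\{-\tau(s-nx_n)+Cn\tau^2\},
$$
where
$$
x_n=\frac k{2n}-\Big(1-\frac kn\Big)\frac p{q-p}\longrightarrow x_* .
$$
Fix $\epsilon>0$ and put $E=\{s:|s/n-x_*|\le\epsilon\}$. Taking small $\tau$ of either sign and summing over $s$ shows that $|\sigma|(E^c)=o(\|\sigma\|_1)$.

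Suppose $\log M\ge(1+\delta)nD(x_*)$. For small $\epsilon$, (1) gives $M\min_Ed\to\infty$. Since $V(E)\le\|\sigma\|_1^2/\min_Ed$, Lemma 2 gives $R/B^2\to0$.

Suppose instead that $\log M\le(1-\delta)nD(x_*)$. For small $\epsilon$, Chernoff's bound gives $Nd(E)\to0$. The curves $\bar f\pm\frac12(u-\ell)\operatorname{sign}(\sigma)\mathbf 1_E$ have effects $\pm\{1-o(1)\}B$. Lemma 3(i) gives $R/B^2\to1$. ∎

### 6.4 Proof of Theorem 3

Put $\xi(s)=(s-np)/\sqrt{npqk}$, and divide (3) by $\sqrt{npqk}$. For indices within a fixed distance of $k$, the off-diagonal coefficients tend to one and the diagonal coefficient tends to zero.

It follows that the $j$th moment of $\xi$ under $\phi^2$ tends to the number of $\pm1$ walks of length $j$ that end at their starting point. These are the moments of $2\cos U$, with $U$ uniform on $(0,\pi)$. For $E_\tau=\{s:|\xi(s)|\le2\tau\}$ and fixed $\tau>0$, the method of moments gives
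$$
\sum_{s\in E_\tau}\phi(s)^2\longrightarrow\mathcal A(\tau):=\frac2\pi\arcsin\min(\tau,1).
$$
Uniformly on $E_\tau$, we have $d/b\to1$ and $nD(s/n)=k\xi^2/2+o(k)$. In particular, $V(E_\tau)/W\to\mathcal A(\tau)$.

**The unbiased estimator.** By (3), the mean of $s$ under $\phi^2$ is $np+(q-p)k$. Hence
$$
V(\{0,\dots,n\})=W\,\frac{G-np-(q-p)k}{Gq}\sim W .
$$
Theorem 2(a) gives $\|\sigma\|_1^2=o(W)$. By Lemma 2, the unbiased estimator therefore has risk at most $\{1+o(1)\}vW/N$. Under the constant curve $f_0$, its variance is exactly $vV(\{0,\dots,n\})/N$. This proves the last assertion of the theorem, and the upper bound when $a=\infty$.

**Upper bound for $a<\infty$.** Take $\tau>\sqrt a$. The Cauchy–Schwarz and Chernoff inequalities give
$$
|\sigma|(E_\tau^c)^2\le W\,b(E_\tau^c)\le We^{-\{2\tau^2-o(1)\}k}=o(W/N).
$$
By Lemma 2, $\limsup NR/(vW)\le\mathcal A(\tau)$. Now let $\tau\downarrow\sqrt a$.

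**Lower bound for $a>0$.** Take $0<\tau<\sqrt a$. Lemma 4(ii) and (1) give
$$
\max_{E_\tau}(\sigma/d)^2\le CW\sqrt k\,e^{\{2\tau^2+o(1)\}k}=o(NW).
$$
By Lemma 3(ii), $\liminf NR/(vW)\ge\mathcal A(\tau)$. Now let $\tau\uparrow\sqrt a$. ∎

### 6.5 Proof of Theorem 4

It suffices to prove the risk bounds along sequences with $k/\sqrt n\to0$ on which $k$ is either fixed or tends to infinity. Indeed, if no suitable constants existed, the ratio of the two sides would tend to zero or infinity along such a sequence. Steps 1–5 treat $k\to\infty$, and Step 6 treats fixed $k$.

**Step 1: polynomial interpolation.** Put $Q=\sqrt{npq}$ and $x_r=(r-k/2)/Q$ for $0\le r\le k$. Then $\max_r|x_r|\to0$.

Expand $f=\sum_jf^{(j)}h_j$, where $f^{(j)}=\sum_sf(s)h_j(s)b(s)$, so that $|f^{(j)}|\le1$ on $\mathcal F$. Fixing $k$ treatments and averaging over the others gives $\mu_{k,r}=F_f(x_r)$, where $F_f=\sum_{j\le k}f^{(j)}P_j$ and
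$$
P_j(z)=\Big\{\binom nj(pq)^j\Big\}^{-1/2}\sum_{i=0}^j\binom{k/2+Qz}i\binom{k/2-Qz}{j-i}q^i(-p)^{j-i}.
$$
Thus $F_f$ is a real polynomial of degree at most $k$, and is linear in $f$.

The sum in the last display has modulus at most $(2k+Q|z|)^j/j!$. Also $\binom nj\ge(n/2)^j/j!$ for $j\le k\le n/2$. For large $n$, therefore,
$$
|P_j(z)|\le\frac{(2|z|+2)^j}{\sqrt{j!}}\qquad(j\le k). \tag{6}
$$
For fixed $j$, $P_j(z)\to z^j/\sqrt{j!}$ locally uniformly. By (3), the coefficients of $x\mapsto h_j(np+Qx)$ converge to those of the $j$th orthonormal Hermite polynomial.

Take any sequence $f_n\in\mathcal F$, and place mass $f_n(s)b(s)$ at $(s-np)/Q$. These measures lie between $\ell$ and $u$ times the standardized binomial law. A subsequence therefore converges, with all moments, to a measure with a density $g\in[\ell,u]$ relative to the standard normal law. By (6) and the Hermite generating function, along that subsequence
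$$
F_{f_n}(z)\longrightarrow\Phi_g(z):=\mathbb E\{g(Z)e^{zZ-z^2/2}\}\quad\text{locally uniformly on }\mathbb C. \tag{7}
$$
Conversely, every piecewise continuous $g\in[\ell,u]$ arises in (7) from the curves $f_n(s)=g\{(s-np)/Q\}$.

**Step 2: the nearest possible zero.** Let $\Psi(\tau)=e^{\tau^2/2}\mathbb E|\cos\tau Z|$. Then $\Psi(0)=1$ and $\Psi(\tau)\to\infty$ as $\tau\to\infty$. In the sense of distributions, $|\cos|''=-|\cos|+2\sum_{j\in\mathbb Z}\delta_{(j+1/2)\pi}$. Writing $\varphi_\tau$ for the density of $\tau Z$, the heat equation gives
$$
\Psi'(\tau)=2\tau e^{\tau^2/2}\sum_{j\in\mathbb Z}\varphi_\tau\{(j+\tfrac12)\pi\}>0\qquad(\tau>0).
$$
So $\rho$ exists and is unique.

For real $x$ and $\tau$,
$$
\operatorname{Re}\Phi_g(x+i\tau)=e^{\tau^2/2}\,\mathbb E\{g(Z+x)\cos\tau Z\}\ge\bar f\{1-\eta\Psi(\tau)\}. \tag{8}
$$
Every zero of $\Phi_g$ therefore has $|\operatorname{Im}z|\ge\rho$. A zero in $|z|\le\rho$ must be $\pm i\rho$. Equality in (8) then forces $g$ to equal
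$$
g_*(x)=\bar f\{1-\eta\operatorname{sign}(\cos\rho x)\}
$$
almost everywhere.

Write $\Phi_*=\Phi_{g_*}$. Since $g_*$ is even, $\Phi_*(i\tau)$ is real. It touches the lower bound (8) at $\tau=\rho$, so the two functions have the same value and derivative there:
$$
\Phi_*(i\rho)=0,\qquad i\Phi_*'(i\rho)=-\bar f\eta\Psi'(\rho)\ne0. \tag{9}
$$
In particular, the zeros $\pm i\rho$ are simple.

**Step 3: expansions of $\gamma_k$ and its derivative.** Let $\omega(z)=\prod_{r=0}^k(z-x_r)$. Uniformly on $|z|\ge\rho/2$,
$$
|\omega(z)|^{1/(k+1)}\sim|z|,\qquad \omega'(z)/\omega(z)\sim k/z. \tag{10}
$$
By (7), Step 2 and Hurwitz's theorem, the smallest modulus of a zero of any $F_f$, $f\in\mathcal F$, tends to $\rho$. Define
$$
\omega_*=\min\{|\omega(z)|:F_f(z)=0\text{ for some }f\in\mathcal F\},\qquad \Gamma=\frac{k!}{Q^k\omega_*}.
$$
The minimum is attained by compactness, and $\omega_*^{1/k}\to\rho$.

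Factoring $F_f$ shows that $\gamma_k(f)=\sum H(z)$, where the sum runs over its zeros with multiplicity and
$$
H(z)=\sum_r(-1)^{k-r}\binom kr\log(1-x_r/z).
$$
Partial fractions give $H'(z)=k!\,Q^{-k}/\omega(z)$, and $H(\infty)=0$. Integrating along the ray from $z$ to infinity and using (10), we obtain
$$
H(z)=-\{1+o(1)\}\frac{k!}{Q^k}\,\frac z{k\,\omega(z)}\qquad\text{uniformly on }|z|\ge\rho/2.
$$

Consider a sequence that satisfies (7). Choose $\rho'\in(\rho,2\rho)$ such that $\Phi_g$ has no zero in $\rho<|z|\le\rho'$. If $g\ne g_*$, then $F_{f_n}$ eventually has no zero in $|z|\le\rho'$. If $g=g_*$, it has exactly two, $z_n$ and $\bar z_n$, which are simple and satisfy $z_n\to i\rho$.

There are at most $k$ other zeros. By (10), each contributes an amount exponentially smaller than $\Gamma/k$. Hence
$$
\gamma_k(f_n)=-\frac{2\Gamma}k\Big\{\operatorname{Re}\frac{z_n\omega_*}{\omega(z_n)}+o(1)\Big\}. \tag{11}
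$$
Here and in (12), the term containing $z_n$ is omitted when $g\ne g_*$.

The derivative of $\gamma_k$ at $f_n$ in any direction $e_n$ is
$$
\dot\gamma_k(f_n)[e_n]=\sum_r(-1)^{k-r}\binom kr\frac{F_{e_n}(x_r)}{F_{f_n}(x_r)}=\frac{k!}{Q^k}\sum_r\operatorname{Res}_{x_r}\frac{F_{e_n}}{F_{f_n}\,\omega}.
$$
Let $\|\cdot\|$ be the supremum norm on $|z|\le2\rho$. Apply the residue theorem on $|z|=\rho'$, where $F_{f_n}$ is bounded away from zero and $\omega_*/|\omega|\to0$. This gives
$$
\dot\gamma_k(f_n)[e_n]=-2\Gamma\Big\{\operatorname{Re}\frac{F_{e_n}(z_n)\,\omega_*}{F_{f_n}'(z_n)\,\omega(z_n)}+o(\|F_{e_n}\|)\Big\}. \tag{12}
$$

We have $|\omega(z_n)|\ge\omega_*$ and $F'_{f_n}(z_n)\to\Phi_*'(i\rho)\ne0$. Every sequence in $\mathcal F$ has a subsequence that satisfies (7), and $\mathcal F$ is convex. Thus, for large $n$,
$$
B(\gamma_k)\le C\Gamma/k,\qquad |\gamma_k(f)-\gamma_k(f')|\le C\Gamma\|F_f-F_{f'}\|\quad(f,f'\in\mathcal F). \tag{13}
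$$

**Step 4: upper bound.** Apply Lemma 2 to the signed measure $h_jb$, with $E$ containing every count. It estimates each $f^{(j)}$ with mean squared error at most $C/M$. Substitute these estimates into $F_f$ to obtain $\hat F$. By (6) and Minkowski's inequality, $\mathbb E\|\hat F-F_f\|^2\le C/M$.

Choose $\tilde f\in\mathcal F$ to minimize $\|F_{\tilde f}-\hat F\|$. Then $\|F_{\tilde f}-F_f\|\le2\|\hat F-F_f\|$. By (13), the estimator $\gamma_k(\tilde f)$ has risk at most $C\Gamma^2/M$. Together with the zero estimator, this gives
$$
R(\gamma_k)\le C(\Gamma/k)^2\min(1,k^2/M).
$$

**Step 5: lower bound.** Let $f_n$ and $z_n$ attain $\omega_*$, with $\operatorname{Im}z_n\ge0$. Then $|z_n|\to\rho$, so Step 2 gives $F_{f_n}\to\Phi_*$ and $z_n\to i\rho$.

Let $g^\circ(x)=\bar f(1+\eta\sin\rho x)$ and $f_n^\circ(s)=g^\circ\{(s-np)/Q\}$. Define
$$
f_{n,t}=f_n+\frac tk(f_n^\circ-f_n).
$$
For $t$ in a fixed bounded subinterval of $[0,\infty)$, these curves eventually belong to $\mathcal F$, and $F_{f_{n,t}}\to\Phi_*$ uniformly in $t$.

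Let $z_n(t)$ be the zero of $F_{f_{n,t}}$ near $i\rho$. Implicit differentiation, (9) and (10) give, uniformly in $t$,
$$
\frac d{dt}\log\omega\{z_n(t)\}\longrightarrow\lambda:=-\frac{\Phi_{g^\circ}(i\rho)}{i\rho\,\Phi_*'(i\rho)}=\frac{1+i\eta e^{\rho^2/2}\,\mathbb E\sin^2\rho Z}{\rho\eta\Psi'(\rho)} .
$$
In particular, $\operatorname{Im}\lambda>0$. Put $\zeta_n=i\omega_*/\omega(z_n)$, which has modulus one. Equation (11) gives
$$
\frac k\Gamma\,\gamma_k(f_{n,t})=-2\rho\operatorname{Re}(\zeta_ne^{-\lambda t})+o(1),
$$
and (12) shows that the derivative of the remainder is also $o(1)$. Both statements hold uniformly for $0\le t\le2+\pi/\operatorname{Im}\lambda$.

The leading term is a damped oscillation. It has a zero in $[1,1+\pi/\operatorname{Im}\lambda]$, where its slope is bounded away from zero, and its second derivative is bounded. For large $n$, there are therefore a point $t_n$ and a constant $c_3\in(0,1)$ such that
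$$
\gamma_k(f_{n,t_n})=0,\qquad |\gamma_k(f_{n,t_n+t})|\ge ct\,\Gamma/k\quad(0\le t\le c_3).
$$

Taking $t=c_3$ and using (13) shows that $B(\gamma_k)\asymp\Gamma/k$. Stirling's formula then gives $B(\gamma_k)^{1/k}\sim k/(e\rho Q)$.

Now take $t=c_3\min(1,k/\sqrt N)$. The two curves differ by at most $N^{-1/2}$, so Lemma 3(i) gives
$$
R(\gamma_k)\ge c(\Gamma/k)^2\min(1,k^2/M).
$$

**Step 6: fixed $k$.** The interpolation in Step 1 and the bound (6) still hold. Since $F_f(x_0)\ge\ell$ and $x_0\to0$, there is a fixed small disc about zero on which $\operatorname{Re}F_f\ge\ell/2$, for all $f\in\mathcal F$ and large $n$. On its boundary,
$$
\gamma_k(f)=\frac{k!}{2\pi i\,Q^k}\oint\frac{\log F_f(z)}{\omega(z)}\,dz .
$$
The first and second derivatives in a direction $e$ are therefore at most $C_kQ^{-k}\|F_e\|$ and $C_kQ^{-k}\|F_e\|^2$. Since $\gamma_k$ vanishes on constant curves, $B\le C_kQ^{-k}$. The estimator in Step 4 gives $R\le C_kQ^{-2k}/M$.

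At the constant curve $\bar f$, the derivative in the direction $\operatorname{sign}(\sigma)$ is $\|\sigma\|_1/\bar f$. By Theorem 2(a), this is at least $c_kQ^{-k}$. Thus $\gamma_k\{\bar f+t\operatorname{sign}(\sigma)\}\ge c_ktQ^{-k}$ for all $t$ between zero and a small constant depending on $k$. Taking $t$ constant gives $B\ge c_kQ^{-k}$. Taking $t$ of order $N^{-1/2}$ in Lemma 3(i) gives $R\ge c_kQ^{-2k}/M$. ∎
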